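\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The predictive distribution of mixed moving average fields\\ and the sufficiency of the past lightcone}
\author{Claude}
\date{Autonomous unpublished manuscript}
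\maketitle

\begin{abstract}
Lightcone methods forecast a spatio-temporal field from the values that can influence the target. For mixed moving average fields, neither the predictive distribution nor the information lost by this restriction has been known. We determine the predictive distribution given the continuously observed past, in every dimension and for every centered square integrable L\'evy basis, when the kernel is an analytic function of time. For regular kernels, we prove that the past lightcone is sufficient if and only if the basis has no Gaussian part or the field is an unmixed, causally invertible moving average. For Ornstein--Uhlenbeck kernels without Gaussian part, an arbitrarily thin slice of the cone is sufficient, even under long-range dependence. With a Gaussian part and no mixing, a slice is sufficient exactly in odd spatial dimensions. With a Gaussian part and mixing, no cone of any aperture is sufficient. On every fixed raster, the optimal forecast of a Gaussian long-range dependent field with Gamma mixing needs arbitrarily distant pixels of the last frame.
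\end{abstract}

\section{Introduction}

A forecast of a spatio-temporal field has to rely on a manageable part of its past. When disturbances travel at bounded speed, the natural choice is the \emph{past lightcone} of the target. This choice underlies local predictive states \cite{Shalizi}, their nonparametric estimation \cite{Licors}, and the \emph{MMAF-guided learning} of Curato, Furat, Proietti and Str\"oh \cite{CFPS}. In the last method the data come from a mixed moving average field (MMAF) on a cone-shaped ambit set \cite{CSS}. The main examples are the spatio-temporal Ornstein--Uhlenbeck (STOU) process \cite{STOU} and its mixed version (MSTOU) \cite{MSTOU}. A predictor is trained on truncated lightcones, and PAC Bayesian bounds compare it with other predictors that have the same inputs.

Two questions come before such bounds. The first is what the predictive distribution is. The authors of \cite{CFPS} found it in the literature only for the Gaussian STOU process \cite[Theorem 13]{STOU}, and the recent work \cite{BCP1,BCP2} approximates it by neural networks. The second is whether the lightcone determines it. A value outside the cone cannot influence the target, but it may carry information about noise that does. In that case no predictor with inputs in the cone is optimal, however well it is trained.

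This paper answers both questions for a class of MMAFs that contains all STOU and MSTOU processes on cones with centered, square integrable L\'evy basis. The answer cannot be read from the covariance function: of two fields with identical covariances, one may have a sufficient lightcone and the other not.

\subsection{Setting}

Let $Z$ be a centered, stationary, $L^2$-continuous field on $\R\times\R^d$, $d\geq1$. We rescale space so that the speed of information propagation is $c=1$. The field is observed up to time $0$, and the target is $Z(h,0)$ for a \emph{lead time} $h>0$. Write $\cF\{\cdot\}$ for a generated $\sigma$-algebra, completed by null sets. For an \emph{aperture} $a\in[1,\infty)$ and a \emph{depth} $p\in(0,\infty]$, put
\[
\cP=\cF\{Z(t,x):t\leq0\},\qquad
\cC_{h,a,p}=\cF\{Z(t,x):-p\leq t\leq0,\ |x|\leq a(h-t)\}.
\]
The embedding of \cite{CFPS} samples the second region with $a=1$ and $p<\infty$.

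\begin{Definition}
The cone $\cC_{h,a,p}$ is \emph{sufficient} if $Z(h,0)$ has the same conditional distribution given $\cC_{h,a,p}$ as given $\cP$. Its \emph{excess error} is
\[
\Delta(h,a,p)=\E\Big[\big(\E[Z(h,0)|\cP]-\E[Z(h,0)|\cC_{h,a,p}]\big)^2\Big].
\]
\end{Definition}

Thus $\Delta$ is the increase in the optimal mean squared error, over all measurable predictors, caused by the restriction to the cone.

\subsection{Contributions and Outline}

Theorem \ref{thm:pred} gives the joint conditional distribution of future values given $\cP$. It is infinitely divisible with an explicit characteristic function. The jumps may have infinite variation, and the memory may be arbitrarily long. The key fact is that the observed field splits, causally and locally, into its Gaussian part and its individual jumps.

Theorem \ref{thm:rigid} characterizes the sufficiency of the lightcone. In the presence of a Gaussian part it is a rigidity theorem: sufficiency forces all kernels in the mixture to be proportional. Theorem \ref{thm:ou} treats finite depths and wider apertures for STOU and MSTOU processes. Mixing is the mechanism by which these models acquire long-range dependence. So a long-range dependent MSTOU process has a lightcone that is sufficient at all lead times exactly when it is driven by jumps alone. Proposition \ref{prop:half} shows that the cone can miss almost half of the predictable variance. Theorem \ref{thm:raster} shows that a loss persists for one-step forecasts on every fixed raster.

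Section \ref{sec:model} introduces the model. Section \ref{sec:main} states the results for continuous observations and compares them with earlier work, and Section \ref{sec:raster} deals with raster data. Appendix A contains auxiliary results and Appendix B the main proofs.

\section{Mixed moving average fields}\label{sec:model}

\subsection{Notations}

Points of $\R^{1+d}$ are written $v=(t,x)$ and $w=(s,\xi)$. Let $C_a=\{(t,x):|x|\leq at\}$ and $C=C_1$, so that the ambit set of $v$ is $v-C$. For a function $\psi$ on $\R^{1+d}$, we put $\tau_w\psi=\psi(\cdot-w)$ and $Q_h\psi=\psi\one_{\{t>h\}}$. Its \emph{transform} is
\[
\widehat\psi(\zeta,k)=\int e^{-\zeta t-ik\cdot x}\psi(t,x)\,dt\,dx,\qquad \operatorname{Re}\zeta\geq0,\ k\in\R^d,
\]
in the $L^2$ sense where needed. Norms without subscript are $L^2$ norms, and $L^2(D)$ consists of the functions that vanish outside $D$. We write $V_d$ for the volume of the unit ball, with $V_0=1$, and we set $\gamma=(d+1)/2$.

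\subsection{Definition and assumptions}

Let $\mu$ be a probability measure on a Borel set $H$ of a Euclidean space. This is the mixing distribution, called $\pi$ in \cite{CFPS}. A centered, square integrable, homogeneous L\'evy basis on $H\times\R^{1+d}$ has the form $\Lambda=\sigma\Lambda^G+\Lambda^J$ with $\sigma\geq0$. Here $\Lambda^G$ is Gaussian white noise with intensity $\mu(dA)\,dw$, and $\Lambda^J(dA,dw)=\int y\,\widetilde N(dy,dA,dw)$. The measure $\widetilde N$ is the compensated version of an independent Poisson measure $N$ with intensity $\nu(dy)\mu(dA)\,dw$, and $\sigma_J^2=\int y^2\nu(dy)<\infty$. We study
\begin{equation}\label{eq:Z}
Z(v)=\int F(A,v-w)\,\Lambda(dA,dw)=\sigma Z^G(v)+Z^J(v),\qquad F(A,t,x)=f(A,t)\one_C(t,x).
\end{equation}
These are the MMAFs whose kernel has no spatial component.

\begin{Assumption}\label{ass1}
The function $f$ is measurable, each $f(A,\cdot)$ is real analytic on $(0,\infty)$ and not identically zero, and $\int_H\int_0^\infty f(A,t)^2(1+t)^d\,dt\,\mu(dA)<\infty$.
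\end{Assumption}

We regard $\widehat F(\zeta,k)$ as an element of $L^2(\mu)$. The next condition describes the kernel near the tip of the cone. It is not needed for the predictive distribution.

\begin{Assumption}\label{ass2}
There are $\beta,\kappa>0$ and a unit vector $\theta\in L^2(\mu)$ such that, for each $k\neq0$, $\zeta^\beta\widehat F(\zeta,k)\to\kappa\theta$ in $L^2(\mu)$ as $|\zeta|\to\infty$ with $\operatorname{Re}\zeta>0$.
\end{Assumption}

For instance, suppose that $t\mapsto f(\cdot,t)\in L^2(\mu)$ is $C^{d+1}$ on $[0,\infty)$ and nonzero at $0$, with derivatives of orders $0,\dots,d+1$ integrable against $(1+t)^{(d-1)/2}$. Then Assumption \ref{ass2} holds with $\beta=d+1$, by integration by parts and the Riemann--Lebesgue lemma.

\begin{Example}[STOU and MSTOU processes]\label{ex:ou}
Let $H=(0,\infty)$, $f(A,t)=e^{-At}$ and $\int A^{-d-1}\mu(dA)<\infty$. Then $Z$ is an MSTOU process. It is an STOU process if $\mu$ is a point mass. The classical Fourier transform of $e^{-\zeta|x|}$ gives
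\begin{equation}\label{eq:Fhat}
\widehat F(A,\zeta,k)=\kappa\big((A+\zeta)^2+|k|^2\big)^{-\gamma},\qquad\kappa=d!\,V_d .
\end{equation}
Both assumptions hold, the second with $\beta=d+1$ and $\theta=1$ by dominated convergence. A Gamma distribution $\mu$ with shape $\alpha\in(d+1,d+2]$ gives long-range dependence.
\end{Example}

\subsection{Innovations of the Gaussian part}

Let $S(\omega,k)=\|\widehat F(i\omega,k)\|^2$, which is the spectral density of $Z^G$ up to a constant. For $\operatorname{Re}\zeta>0$, define
\begin{equation}\label{eq:G}
G(\zeta,k)=\exp\Big\{\frac1{2\pi}\int_\R\frac{\zeta}{\zeta^2+\omega^2}\log S(\omega,k)\,d\omega\Big\},\qquad\Theta=\widehat F/G .
\end{equation}
The next lemma is Kolmogorov--Wiener theory at each spatial frequency.

\begin{Lemma}\label{lem:wh}
Under Assumption \ref{ass1}, $G=\widehat g$ for a real $g\in L^2(\{t\geq0\})$ that is radial in $x$. Let $\cM(D)$ be the closed span of $\{\tau_wg:w\in D\}$.
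\begin{itemize}
\item[(i)] $\cM(\{t\geq h\})=L^2(\{t\geq h\})$.
\item[(ii)] $\|\Theta(\zeta,k)\|\leq1$, and $\widehat{U\psi}=\Theta\widehat\psi$ defines an isometry $U:L^2(\R^{1+d})\to L^2(H\times\R^{1+d})$. It commutes with translations, and $Ug=F$.
\item[(iii)] $\|g-Q_hg\|\geq\|F-Q_hF\|$, with equality if and only if $UQ_hg=Q_hF$.
\item[(iv)] Under Assumption \ref{ass2}, $\zeta^\beta G(\zeta,k)\to\kappa$ and $\Theta(\zeta,k)\to\theta$ for $k\neq0$, as $|\zeta|\to\infty$ in any sector $|\arg\zeta|\leq\pi/2-\varepsilon$.
\end{itemize}
\end{Lemma}

By (ii), the formula $\int\psi(-w)W(dw)=\int(U\psi)(A,-w)\Lambda^G(dA,dw)$ defines a white noise $W$ on $\R^{1+d}$, and $Z^G(v)=\int g(v-w)W(dw)$. By (i), $Z^G$ and $W$ generate the same $\sigma$-algebra on $\{t\leq0\}$. The kernel $g$ need not vanish outside $C$.

\section{Predictive distributions and causal forecasts}\label{sec:main}

\subsection{The predictive distribution}

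An atom $(y,A,s,\xi)$ of $N$ has \emph{apex} $(s,\xi)$ and \emph{profile} $\eta(t)=yf(A,t-s)$, $t>s$. It makes the field discontinuous across its \emph{front} $\{(t,x):|x-\xi|=t-s>0\}$. These fronts may be dense, and they are superposed on a rough Gaussian field. They can nevertheless be identified one by one.

\begin{Proposition}\label{prop:sep}
Let Assumption \ref{ass1} hold, and let $O$ be open with $O-C\subset O$. Let $N_O$ be the point process of the apexes and profiles of the atoms with apex in $O$. Then
\[
\cF\{Z(v):v\in O\}=\cF\{\sigma Z^G(v):v\in O\}\vee\cF\{N_O\}.
\]
\end{Proposition}

\begin{Theorem}[Predictive distribution]\label{thm:pred}
Let Assumption \ref{ass1} hold, and put $\Phi(u)=\int(e^{iuy}-1-iuy)\,\nu(dy)$.
\begin{itemize}
\item[(i)] For every $v$, the random variable
\[
m(v)=\sigma\int_{\{s\leq0\}}g(v-w)\,W(dw)+\int_{H\times\{s\leq0\}}F(A,v-w)\,\Lambda^J(dA,dw)
\]
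is $\cP$-measurable, and the field $Z-m$ is independent of $\cP$. For $v_1,\dots,v_n\in\R^{1+d}$ and $u\in\R^n$,
\begin{align}
\E\Big[e^{i\sum_ju_jZ(v_j)}\,\Big|\,\cP\Big]=\exp\Big\{&i\sum_ju_jm(v_j)-\frac{\sigma^2}2\int_{\{s>0\}}\Big(\sum_ju_jg(v_j-w)\Big)^2dw\nonumber\\
&+\int_H\int_{\{s>0\}}\Phi\Big(\sum_ju_jF(A,v_j-w)\Big)\,dw\,\mu(dA)\Big\}.\label{eq:pred}
\end{align}
\item[(ii)] For all $h>0$ and $a\geq1$,
\begin{equation}\label{eq:Delta}
\Delta(h,a,\infty)=\sigma^2\operatorname{dist}\big(Q_hg,\ \cM(C_a\cap\{t\geq h\})\big)^2 .
\end{equation}
The distribution of $Z(h,0)$ given $\cC_{h,a,\infty}$ is obtained from \eqref{eq:pred} by replacing $m(h,0)$ with its conditional expectation and adding $\Delta(h,a,\infty)$ to the Gaussian variance.
\item[(iii)] For every $p\in(0,\infty]$, the cone $\cC_{h,a,p}$ is sufficient if and only if $\Delta(h,a,p)=0$.
\end{itemize}
\end{Theorem}

The two parts of the basis enter \eqref{eq:pred} through different kernels. The jump part is forecast as well as if the past of $\Lambda^J$ were observed, while the Gaussian part enters through $g$. In particular, the optimal mean squared error is
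\begin{equation}\label{eq:mse}
e(h)=\sigma^2\|g-Q_hg\|^2+\sigma_J^2\|F-Q_hF\|^2 .
\end{equation}

\subsection{When is the past lightcone sufficient?}

\begin{Theorem}[Characterization of sufficiency]\label{thm:rigid}
Let Assumption \ref{ass1} hold. If $\sigma=0$, then $\cC_{h,1,\infty}$ is sufficient for every $h>0$. If $\sigma>0$ and Assumption \ref{ass2} holds, the following are equivalent.
\begin{itemize}
\item[(i)] $\cC_{h,1,\infty}$ is sufficient for all $h$ in some interval $(0,h_0)$.
\item[(ii)] $\cC_{h,1,\infty}$ is sufficient for all $h>0$.
\item[(iii)] The field is \emph{unmixed}, that is, $f(A,t)=\theta(A)\varphi(t)$ for one function $\varphi$ and $\mu$-almost all $A$. Moreover, it is \emph{causally invertible}, that is, the translates $\tau_w(\varphi\one_C)$, $w\in C$, span a dense subspace of $L^2(C)$.
\end{itemize}
\end{Theorem}

\begin{Remark}[Invertibility is not automatic]
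Let $d=1$, and let $L$ be the Laplace transform of $\varphi$. The integral of $\varphi\one_C$ against $e^{-\zeta t-ikx}$ equals $(L(\zeta-ik)-L(\zeta+ik))/(ik)$. This exponential lies in $L^2(C)$ for complex $k$ with $|\operatorname{Im}k|<\operatorname{Re}\zeta$. If the integral vanishes, it vanishes for every translate. Hence (iii) forces $L$ to be injective on the right half-plane. This fails for $\varphi(t)=t^2e^{-t}$, where $L(\zeta)=2(1+\zeta)^{-3}$.
\end{Remark}

\subsection{Depth and aperture for STOU and MSTOU processes}

\begin{Theorem}\label{thm:ou}
Let $Z$ be as in Example \ref{ex:ou}.
\begin{itemize}
\item[(a)] If $\sigma=0$, then $\Delta(h,1,p)=0$ for all $h>0$ and all $p>0$.
\item[(b)] If $\sigma>0$ and $\mu$ is a point mass, then $\Delta(h,1,\infty)=0$ for all $h>0$. For any $h>0$, $a\geq1$ and $p<\infty$, we have $\Delta(h,a,p)=0$ if and only if $d$ is odd.
\item[(c)] If $\sigma>0$ and $\mu$ is not a point mass, there is $K=K(\mu,d)>0$ such that
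\[
\liminf_{h\downarrow0}h^{-(2d+3)}\Delta(h,a,\infty)\geq\sigma^2K\qquad\text{for every }a\geq1 .
\]
\end{itemize}
\end{Theorem}

A forecaster needs to know how much of the present field will decay slowly and how much quickly. Each jump displays its own rate along its front. Gaussian contributions with different rates cannot be told apart exactly, and values outside the cone help to apportion them. The resulting loss need not be small.

\begin{Proposition}\label{prop:half}
Let $d=1$ and $h,\varepsilon>0$. There is a Gaussian MSTOU process with
\[
\Delta(h,1,\infty)\geq(\tfrac12-\varepsilon)\operatorname{Var}(m(h,0)),\qquad \operatorname{Var}(m(h,0))>0 .
\]
\end{Proposition}

Theorem \ref{thm:pred} also tells when nonlinear predictors, such as neural networks, can improve on linear ones.

\begin{Proposition}\label{prop:lin}
Let $Z$ be as in Example \ref{ex:ou} and $h>0$. The best linear forecast from the whole past attains the error $e(h)$ if and only if $\nu=0$ or $\mu$ is a point mass.
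\end{Proposition}

\begin{Remark}[What was known?]
Linear prediction from a half-plane goes back to Chiang \cite{Chiang} and to Helson and Lowdenslager \cite{HL}. Soltani \cite{Soltani} and Cheng and Klotz \cite{CK} give spectral criteria for quarter-plane representations and for the commutation of half-plane projections. Since $C$ is a rotated quarter-plane when $d=1$, these are the closest predecessors of Theorem \ref{thm:rigid}. They concern linear prediction and do not identify the mixtures that satisfy the criteria.

It is familiar that optimal gains for local dynamics typically have decaying tails and not compact support \cite{BPD}. Kong \cite{Kong} observes that the optimal predictor of a partially observed Gaussian chain reaches beyond the update stencil. Paths of infinitely divisible processes inherit the discontinuities of their kernels \cite{Rosinski}, which is the idea behind Proposition \ref{prop:sep}. For the recovery of the noise of a moving average see \cite{Sauri}, and for nonlinear optimal forecasts of non-Gaussian linear models see \cite{Rosenblatt}.

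The kernel $\one_C$ is one of Riesz's potentials for the wave operator \cite{Riesz}. The parity in Theorem \ref{thm:ou}(b) parallels the Markov property of L\'evy's Brownian motion in odd dimensions \cite{McKean}. It does not conflict with the Markov property of an STOU process at a fixed site.
\end{Remark}

\section{Forecasts from raster data}\label{sec:raster}

The results above give the limit of what can be learned from fine rasters.

\begin{Corollary}\label{cor:fine}
Let Assumption \ref{ass1} hold, and fix $h$, $a$ and $p<\infty$. Let $X_n$ be the vector of values of $Z$ at the points of $2^{-n}\Z^{1+d}$ in the region that defines $\cC_{h,a,p}$. Then
\[
\inf_{\phi\ \mathrm{Lipschitz}}\E\big[(Z(h,0)-\phi(X_n))^2\big]\ \downarrow\ e(h)+\Delta(h,a,p)\qquad(n\to\infty).
\]
If $\Delta(h,a,p)=0$, the distribution of $Z(h,0)$ given $X_n$ converges weakly, almost surely, to the one in \eqref{eq:pred}.
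\end{Corollary}

We now fix the raster and forecast one step ahead, as in \cite{CFPS}. The range of $\alpha$ below contains the whole long-range dependent regime.

\begin{Theorem}[Fixed raster]\label{thm:raster}
Let $Z$ be a Gaussian MSTOU process whose mixing distribution is Gamma with shape $\alpha\in(d+1,2d+2)$. Let it be observed on $h_t\Z\times h_s\Z^d$, with arbitrary $h_t,h_s>0$. There is $K>0$ with the following property. For every $R\geq0$, consider any forecast of $Z(h_t,0)$ that uses the complete frames at times $t\leq-h_t$, but only the pixels $|x|\leq Rh_s$ at time $0$. Its mean squared error exceeds that of the optimal forecast from all frames $t\leq0$ by at least
\[
K(1+R)^{-(d+2)} .
\]
For a non-Gaussian basis, the same holds within the class of linear forecasts.
\end{Theorem}

\begin{Remark}[Choice of the embedding]
The embedding of \cite{CFPS} uses the pixels $|x|\leq ch_t$ of the last frame. For the Gaussian fields of Theorem \ref{thm:raster}, its excess error is therefore bounded away from zero, whatever the depth $p$ and the class of predictors. An excess error $\varepsilon$ requires a radius at least of order $\varepsilon^{-1/(d+2)}$.
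\end{Remark}

\section{Conclusions}

The predictive distribution of an MMAF with an analytic time kernel is explicit. The region that influences a target determines this distribution for every jump-driven field in the class. With a Gaussian part and a regular kernel, it does so only for unmixed, causally invertible fields.

The results have the following limits. They concern a known model observed without measurement error, and they do not cover kernels that depend on space. Theorem \ref{thm:ou}(a) uses analytic continuation, so it says nothing about the stability of forecasts from thin slices, and Corollary \ref{cor:fine} has no rate. Theorem \ref{thm:ou}(c) proves insufficiency at all small lead times. We have not proved it at every lead time for every $\mu$.

\appendix

\section{Appendix}

\subsection{Innovations}

\begin{proof}[Proof of Lemma \ref{lem:wh}]
We use three facts about the Hardy space $H^2$ of the right half-plane \cite[Chapter 2]{DM}. The logarithm of the boundary modulus of a nonzero element is integrable against $(1+\omega^2)^{-1}$. An outer function that dominates an element on the boundary dominates it inside. The right translates of a function whose Laplace transform is outer span a dense subspace of $L^2(0,\infty)$.

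Fix $k\neq0$ and put $b_t(k)=\int_{|x|\leq t}e^{-ik\cdot x}dx$. This function is real and radial in $k$, has isolated zeros in $t$, and is $O((1+t)^{(d-1)/2})$. Hence $\widehat F(\cdot,k)$, the Laplace transform of $f(\cdot,t)b_t(k)$, is a nonzero $L^2(\mu)$-valued $H^2$ function. Since $S$ is even in $\omega$, $G(\cdot,k)$ is the outer function with $|G|^2=S$ on the boundary. The theorems of Paley--Wiener and Plancherel give $g$. For each unit vector $\theta'$ we have $|\langle\widehat F,\theta'\rangle|\leq|G|$ on the boundary, hence inside. As $\|\Theta\|=1$ on the boundary, (ii) follows.

If $\psi\in L^2(\{t\geq0\})$ is orthogonal to $\cM(\{t\geq0\})$, take Fourier transforms in $x$. For almost every $k$, the transform of $\psi$ is orthogonal to all rational right translates of that of $g$, and so it vanishes. This proves (i).

By (i) and (ii), $UQ_hg$ is the projection of $F$ on the closed span of $\{\tau_wF:s\geq h\}$. This span lies in $L^2(H\times\{t\geq h\})$, on which the projection of $F$ is $Q_hF$. This proves (iii).

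Finally, $\zeta^\beta G$ is given by \eqref{eq:G} with $|\omega|^{2\beta}S$ in place of $S$. The latter function tends to $\kappa^2$ as $|\omega|\to\infty$, which gives (iv).
\end{proof}

\subsection{Identification of fronts}

A \emph{test line} is a set $\{(t,r,x'):r\in\R\}$ with $(t,x')\in\Q\times\Q^{d-1}$. We call a configuration of atoms \emph{regular} if it has these properties.
\begin{itemize}
\item[(R1)] No front is tangent to a test line, and no two fronts meet a test line at the same point.
\item[(R2)] For $t\in\Q$, $\varepsilon>0$ and bounded $D\subset\R^d$, only finitely many atoms with $|\eta(t)|>\varepsilon$ have a front that meets $\{t\}\times D$.
\item[(R3)] If $d=1$, the values of $\xi-s$ of two distinct atoms never differ by a rational number. The same holds for $\xi+s$.
\end{itemize}
The configuration $N$ is almost surely regular. Indeed, (R1) and (R3) exclude null sets of atoms or of pairs of atoms. The expected number of atoms in (R2) is at most a constant times $\varepsilon^{-2}\sigma_J^2\iint f(A,u)^2(1+u)^{d-1}du\,\mu(dA)$.

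A front meets a given test line either not at all or at two points $r_-<r_+$. For $r_0<r_1$,
\[
Z(t,r_1,x')-Z(t,r_0,x')=\int f(A,t-s)\one_{\{r_0<r_-\leq r_1\}}\,d\Lambda-\int f(A,t-s)\one_{\{r_0<r_+\leq r_1\}}\,d\Lambda .
\]
Each integrand has squared norm $(r_1-r_0)V_{d-1}\iint f(A,u)^2u^{d-1}du\,\mu(dA)<\infty$. So each integral is a L\'evy process in $r_1$, written in its L\'evy--It\^o decomposition \cite[Section 19]{Sato}. It follows that, almost surely, the restriction of $Z$ to the rational points of each test line has one-sided limits everywhere. It jumps by $\eta(t)$ at $r_-$ and by $-\eta(t)$ at $r_+$ for each atom, and it has no other jumps. For an open set $O$, let $J_O(N)$ be the collection of the positions and sizes of these jumps inside $O$. It is measurable with respect to $\cF\{Z(v):v\in O\}$.

\begin{Lemma}\label{lem:front}
Let $n,n'$ be regular configurations with $J_O(n)=J_O(n')$. Suppose that the front of an atom of $n$ contains a point $v\in O$. Then some atom of $n'$ has the same front near $v$ and the same profile wherever both profiles are defined. If $d\geq2$, it has the same apex.
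\end{Lemma}

\begin{proof}
Let $(s,\xi)$ be the apex and $\eta$ the profile. The zeros of $\eta$ are isolated.

Let $d\geq2$. Choose a rational $t$ with $\eta(t)\neq0$ such that the sphere $\Sigma=\{t\}\times\{|x-\xi|=t-s\}$ meets $O$. The points of test lines are dense in $\Sigma\cap O$. Each of them lies on the front of an atom of $n'$ whose profile has modulus $|\eta(t)|$ at $t$. By (R2), finitely many spheres of $n'$ cover this dense set, and so they cover $\Sigma\cap O$. A sphere other than $\Sigma$ meets $\Sigma$ in a nowhere dense set. Hence one of them is $\Sigma$, and its atom has apex $(s,\xi)$.

Let $d=1$, and suppose by symmetry that $v$ lies on the right-moving ray. Consider the rational times $t$ in a small interval around the time of $v$ for which $\eta(t)\neq0$. For each of them, a ray of $n'$ passes through $(t,\xi-s+t)$. By (R3), at most one of these rays moves left. The others lie on the line $x-t=\xi-s$, so by (R3) they belong to a single atom. Its apex is earlier than $v$.

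In both cases, by (R1), the two profiles agree on a set of rational times with an accumulation point in their common domain. They coincide by analyticity.
\end{proof}

We combine this with a consequence of Lusin's separation theorem \cite[Theorem 14.7]{Kechris}. If $X,Y$ are Borel maps between standard Borel spaces and $Y(n)=Y(n')$ implies $X(n)=X(n')$, then $X$ is a Borel function of $Y$. We apply it with $Y=J_O$ on a Borel set of regular configurations of probability one. So a functional of $N$ that is determined by $J_O$ is measurable with respect to the field on $O$.

\subsection{A spectral inequality}

Let $\rho_A(u)=(A^2+u^2)^{-\gamma}$. For a nonzero measure $\mu$ on $(0,\infty)$ with $\int(1+A)^{-4\gamma}\mu(dA)<\infty$ and for $r\geq0$, put
\[
T_r(\omega)=\int\rho_A(\omega+r)\rho_A(\omega-r)\,\mu(dA),\qquad
\ell_r=\log\frac{T_r}{T_0},\qquad I_\mu(r)=\frac1{2\pi}\int_\R\ell_r(\omega)\,d\omega .
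\]
For an MSTOU process, \eqref{eq:Fhat} gives $S(\omega,k)=\kappa^2T_{|k|}(\omega)$.

\begin{Lemma}\label{lem:cs}
There is an integrable function $D$, depending only on $d$, with $D(u)=4\gamma u^{-2}$ for $|u|\geq2$ and $|\ell_r(\omega)|\leq D(\omega/r)$ for $r>0$. In particular, $I_\mu(r)=O(r)$. If $\mu$ is not concentrated at one point, then $I_\mu(r)<0$ for every $r>0$.
\end{Lemma}

\begin{proof}
The ratio $(A^2+(\omega\pm r)^2)/(A^2+\omega^2)$ lies between $1$ and $(1\pm r/\omega)^2$. The product of the two ratios is $|1+r^2/(A+i\omega)^2|^2$, whose logarithm has modulus at most $4r^2/\omega^2$ for $|\omega|\geq2r$. These bounds are uniform in $A$. So we can take $D(u)=2\gamma\sum_\pm\big|\log|1\pm1/u|\big|$ for $|u|<2$.

Put $\lambda=\log T_0$. This function is even and locally integrable, and $|\lambda'(\omega)|\leq4\gamma/|\omega|$. The Cauchy--Schwarz inequality gives
\[
\ell_r(\omega)\leq\tfrac12\big(\lambda(\omega+r)+\lambda(\omega-r)\big)-\lambda(\omega).
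\]
The inequality is strict for $\omega\notin\{0,\pm r\}$, because $\rho_A(\omega+r)/\rho_A(\omega-r)$ is strictly monotone in $A$. The integral of the right-hand side over $[-n,n]$ is $\int_{n-r}^n(\lambda(\omega+r)-\lambda(\omega))\,d\omega$, which tends to $0$.
\end{proof}

\section{Appendix}

\subsection{Proofs of Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
We show that $J_O$ determines $N_O$. For $d\geq2$ this is Lemma \ref{lem:front}, since the front of an atom with apex in $O$ meets $O$.

For $d=1$, let $J_O(n)=J_O(n')$, and take an atom of $n$ with apex $(s,\xi)\in O$. Apply the lemma at points of its right-moving ray that tend to the apex. By (R3) we obtain the same atom of $n'$ each time. Its apex lies on the same line at a time $s'\leq s$, and it belongs to $O$ because $O-C\subset O$. Exchanging $n$ and $n'$ and using (R3) gives $s\leq s'$. So the apexes and the profiles agree.

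Thus $N_O$ is measurable with respect to the field on $O$. For $v\in O$, $Z^J(v)$ is a compensated integral with respect to $N_O$, and $\sigma Z^G(v)=Z(v)-Z^J(v)$. Both inclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
By $L^2$-continuity, the regions that define $\cP$ and $\cC_{h,a,p}$ may be replaced by their interiors. Apply Proposition \ref{prop:sep} with $O=\{t<0\}$, together with Lemma \ref{lem:wh}(i). It shows that $\cP$ is generated by $N_O$ and the restriction of $\sigma W$ to $O$. Hence $m(v)$ is $\cP$-measurable. The field $Z-m$ is the sum of two independent integrals over $\{s>0\}$, with respect to $W$ and $\Lambda^J$. It is independent of $\cP$, and its characteristic function gives \eqref{eq:pred}.

For (ii), take $O=\{t<0,\ |x|<a(h-t)\}$, which satisfies $O-C\subset O$. Up to a null set, it contains the part of the ambit set of $(h,0)$ before time $0$. So the jump part of $m(h,0)$ is $\cC_{h,a,\infty}$-measurable. Since $Z^G$ and $N$ are independent, conditioning the Gaussian part on $\cC_{h,a,\infty}$ amounts to projecting it on the closed span of $\{Z^G(v):v\in O\}$. The residual is Gaussian and independent of $\cC_{h,a,\infty}$. Under the isometry $\psi\mapsto\int\psi((h,0)-w)W(dw)$, the Gaussian part corresponds to $\sigma Q_hg$ and the span to $\cM(C_a\cap\{t\geq h\})$. This proves (ii).

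By (i), the cone is sufficient exactly when $m(h,0)$ is $\cC_{h,a,p}$-measurable, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
The case $\sigma=0$ follows from \eqref{eq:Delta}. Let $\sigma>0$ and write $\cM_h=\cM(C\cap\{t\geq h\})$. Sufficiency at lead time $h$ means that $Q_hg\in\cM_h$.

(iii)$\Rightarrow$(ii). The set $C\cap\{t\geq h\}$ is the union of the cones $w+C$ over its points $w$. Hence $U\cM_h=\theta\otimes L^2(C\cap\{t\geq h\})$, which contains $Q_hF$. The projections in the proof of Lemma \ref{lem:wh}(iii) then coincide. So $UQ_hg=Q_hF\in U\cM_h$.

(i)$\Rightarrow$(ii). Let $h\geq0$, $0<h'<h_0$ and $w=(s,\xi)\in C$ with $s\geq h$. The function $Q_{h+h'}\tau_wg$ equals $\tau_wg$ if $s\geq h+h'$. Otherwise it equals $\tau_wQ_{h+h'-s}\,g$, with $0<h+h'-s<h_0$. In both cases it lies in $\cM_{h+h'}$. Thus $Q_{h+h'}\cM_h\subset\cM_{h+h'}$, and (ii) follows by induction from $g\in\cM_0$.

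(ii)$\Rightarrow$(iii). We use complex scalars. Approximation by step functions shows that
\begin{equation}\label{eq:mult}
\chi(t)\,g\in\cM_0\qquad\text{for every bounded continuous }\chi\text{ on }[0,\infty).
\end{equation}

\emph{Step 1: $g$ vanishes outside $C$.} Let $B=\langle\Theta,\theta\rangle$, and let $V\psi=\langle U\psi,\theta\rangle_{L^2(\mu)}$ be the operator with symbol $B$. Since $U\tau_wg=\tau_wF$, the operator $V$ maps $\cM_0$ into $L^2(C)$. By \eqref{eq:mult}, $e^{-i\lambda t}V(e^{i\lambda t}g)\in L^2(C)$ for every real $\lambda$. The transform of this function is $B(i(\omega+\lambda),k)G(i\omega,k)$.

Average over $\lambda$ with the density $q/(\pi(q^2+\lambda^2))$. As $B(\cdot,k)$ is bounded and holomorphic, the Poisson formula shows that $B(q+i\omega,k)G(i\omega,k)$ is the transform of an element of $L^2(C)$. By Lemma \ref{lem:wh}(ii) and (iv), it converges to $G(i\omega,k)$ in $L^2$ as $q\to\infty$. Hence $g\in L^2(C)$.

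\emph{Step 2: $\cM_0=L^2(C)$.} Put $g_q=\kappa^{-1}q^\beta e^{-qt}g$. By \eqref{eq:mult} and Step 1, $g_q$ lies in $\cM_0$ and is integrable. Let $\Psi$ be a smooth function with values in a Hilbert space, all of whose derivatives are bounded. We claim that
\begin{equation}\label{eq:delta}
\int\Psi(v)g_q(v)\,dv\to\Psi(0)\qquad(q\to\infty).
\end{equation}
For an exponential $e^{-rt-ik\cdot x}$, with $r\geq0$ and $k$ in a set of full measure, this is Lemma \ref{lem:wh}(iv). Fix an integer $n\geq\beta$. The Taylor polynomials of degree $n$ of these exponentials span all polynomials of degree at most $n$, because a polynomial that vanishes at all such $(r,k)$ is zero. So $\Psi$ is a finite combination of these exponentials, with vector coefficients, plus a remainder that is $O(t^{n+1})$ uniformly on $C$. By the Cauchy--Schwarz inequality, $\int_Ct^{n+1}|g_q|=O(q^{\beta-n-1-\gamma})\to0$. This proves \eqref{eq:delta}.

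Now let $\psi$ be smooth with compact support in the interior of $C$, and take $\Psi(v)=\tau_v\psi$. Then $\psi*g_q\to\psi$ in $L^2$. Moreover, $\psi*g_q=\int\psi(w)\tau_wg_q\,dw\in\cM_0$. Hence $L^2(C)\subset\cM_0$, and Step 1 gives equality.

\emph{Step 3: $g=\varphi(t)\one_C$ for some $\varphi$.} Let $y\in\R^d$ and $C^y=C+(|y|,0)$. As $f$ does not depend on $x$, the function $F-\tau_{(0,y)}F$ vanishes on $C^y$. So it is orthogonal to $\tau_wF$ for every $w\in C^y$. Since $U$ is an isometry, $g-\tau_{(0,y)}g$ is orthogonal to $\cM(C^y)$, which is $L^2(C^y)$ by Step 2. Thus $g(t,x)=g(t,x-y)$ almost everywhere on $C^y$. Letting $y\to0$ shows that $\nabla_xg=0$ in the interior of $C$, in the sense of distributions.

\emph{Step 4: $F=\theta\otimes g$.} Put $\delta(t)=\|f(\cdot,t)\|^2-\varphi(t)^2$, so that $\int|\delta(t)|t^ddt<\infty$. Two balls of radius $t$ with centers at distance $2r<2t$ intersect in the volume $2V_{d-1}\int_r^t(t^2-u^2)^{(d-1)/2}du$. The identity $\langle F,\tau_{(0,y)}F\rangle=\langle g,\tau_{(0,y)}g\rangle$, valid for all $y$, therefore gives
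\[
\int_u^\infty\delta(t)(t^2-u^2)^{(d-1)/2}dt=0\qquad\text{for almost all }u>0 .
\]
If $d$ is even, integrate this against $u(u^2-r^2)^{-1/2}$ over $u>r$. For either parity we obtain $\int_r^\infty\delta(t)(t^2-r^2)^{\lfloor d/2\rfloor}dt=0$ for all $r>0$. Repeated differentiation in $r^2$ gives $\delta=0$ almost everywhere.

Thus equality holds in Lemma \ref{lem:wh}(iii), and $UQ_hg=Q_hF$ for all $h$. Approximation by step functions gives $U(e^{-qt}g)=e^{-qt}F$. In terms of transforms, this says $\Theta(i\omega,k)=\Theta(q+i\omega,k)$. Letting $q\to\infty$ gives $\Theta=\theta$. So $F=\theta\otimes\varphi\one_C$, and Step 2 is causal invertibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ou}(a)]
Let $p<\infty$ and $O=\{-p<t<0,\ |x|<h-t\}$. The front of an atom reaches the axis $x=0$ at time $\vartheta=s+|\xi|$. Let $\Pi$ be the point process of the triples $(\vartheta,A,ye^{As})$ of the atoms with $s<0$ and $-p<\vartheta<h$. Almost surely, all atoms have $\xi\neq0$ and distinct values of $\vartheta$.

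For such an atom, the open segment from the apex to $(\vartheta,0)$ lies on the front and meets $O$. In any regular configuration with the same $J_O$, Lemma \ref{lem:front} gives an atom with the same $\vartheta$, the same $A$ and $ye^{As}$, and an apex before time $0$. So $J_O$ determines $\Pi$, and $\Pi$ is $\cC_{h,1,p}$-measurable.

For $-p<t\leq h$, put
\[
X(t)=\int_{\{\vartheta\leq-p\}}e^{-A(t-s)}\,d\Lambda^J,\qquad Y(t)=\int_{\{s<0,\ -p<\vartheta\leq t\}}e^{-A(t-s)}\,d\Lambda^J .
\]
The variable $Y(t)$ is a compensated integral with respect to $\Pi$, so it is $\cC_{h,1,p}$-measurable. For $-p<t<0$, the same then holds for $X(t)=Z(t,0)-Y(t)$. The $L^2$-valued function $X$ extends holomorphically to $\operatorname{Re}t>-p$. Hence $X(h)$ lies in the closed span of $\{X(t):-p<t<0\}$. It follows that $m(h,0)=X(h)+Y(h)$ is $\cC_{h,1,p}$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ou}(b)]
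The function \eqref{eq:Fhat} is outer, so $g=F=e^{-At}\one_C$. Let $P=(\partial_t+A)^2-\sum_j\partial_{x_j}^2$. By \eqref{eq:Fhat}, every smooth $\psi$ with compact support in $C$ satisfies $\psi=\kappa^{-2}F*(F*P^{d+1}\psi)$. The inner convolution is integrable and vanishes outside $C$. So the field is causally invertible, and Theorem \ref{thm:rigid} gives $\Delta(h,1,\infty)=0$.

Let $d$ be odd. Then $\gamma$ is an integer and $P^\gamma F=\kappa\delta_0$. Let $\chi(t)\in[0,1]$ be smooth, equal to $0$ for $t\leq h$ and to $1$ for $t\geq h+\varepsilon$. Let $j$ be a smooth probability density supported in $C\cap\{t\leq\varepsilon\}$. Then $\psi=\kappa^{-1}j*P^\gamma(\chi F)$ is smooth and supported in $C\cap\{h\leq t\leq h+2\varepsilon\}$. Moreover, $F*\psi=j*(\chi F)\to Q_hF$ in $L^2$ as $\varepsilon\to0$. Hence $\int\psi(w)Z((h,0)-w)\,dw\to m(h,0)$ in $L^2$, and $\Delta(h,a,p)=0$.

Let $d$ be even, and suppose that $\Delta(h,a,p)=0$. The cone is contained in the $\sigma$-algebra generated by $N$ and by $Z^G$ on $\{-p\leq t\leq0\}$. As in the proof of Theorem \ref{thm:pred}, it follows that $Q_hg\in\cM(\{h\leq t\leq h+p\})$. So $E_nG\to\widehat{Q_hg}$ in $L^2$, where the $E_n$ are transforms of finitely supported measures on that slab.

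Along a subsequence, this convergence holds in $L^2(d\omega)$ for almost every $k$. Fix such a $k\neq0$. Since $1/G$ has polynomial growth, $E_n(\cdot,k)$ converges to $E=\widehat{Q_hg}/G$ as a tempered distribution. So $E$ is the transform of a distribution supported in $[h,h+p]$, and it is entire in $\zeta$. The transform $G_h$ of $g-Q_hg$ is entire in $\zeta$ and not identically zero. From $G_h=(1-E)G$ we get
\[
G_h^2\,\big((A+\zeta)^2+|k|^2\big)^{d+1}=\kappa^2(1-E)^2\qquad\text{on }\mathbb C .
\]
At $\zeta=-A+i|k|$ the left side vanishes to odd order and the right side to even order. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ou}(c)]
Let $G_h$ be the transform of $g-Q_hg$, and put $u_h=\int U(g-Q_hg)(A,\cdot)\,\mu(dA)$. This function is supported in $\{t\geq0\}$ and is even in $x$. Since $Ug$ and all elements of $U\cM(C_a)$ vanish outside $C_a$, \eqref{eq:Delta} gives
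\begin{equation}\label{eq:out}
\Delta(h,a,\infty)\geq\sigma^2\|u_h\one_{C_a^c}\|^2 .
\end{equation}
We show that $\widehat u_h(1/h,k)$ varies with $k$ by more than the part of $u_h$ inside $C_a$ can explain.

\emph{Step 1: the part inside the cone.} Since $S\leq\kappa^2|\omega^2-|k|^2|^{-2\gamma}$, formula \eqref{eq:G} gives
\begin{equation}\label{eq:Gbound}
|G(\zeta,k)|\leq\kappa\big|\zeta^2+|k|^2\big|^{-\gamma}=|\widehat{\one_C}(\zeta,k)| .
\end{equation}
By Plancherel's theorem,
\[
\|u_h\|\leq\|g-Q_hg\|\leq e\,\|e^{-t/h}g\|\leq e\,\|e^{-t/h}\one_C\|=O(h^\gamma).
\]
Let $Y_h(k)$ be the transform of $u_h\one_{C_a}$ at $(1/h,k)$. By evenness in $x$, for fixed $a$ and $k$,
\begin{equation}\label{eq:in}
|Y_h(k)-Y_h(0)|\leq\tfrac12|k|^2\,\|u_h\|\,\big\||x|^2e^{-t/h}\one_{C_a}\big\|=O(h^{d+3}).
\end{equation}

\emph{Step 2: the whole transform.} Formula \eqref{eq:G} also defines $G(\zeta,0)$. The bound \eqref{eq:Gbound} and the limit $\zeta^{d+1}G\to\kappa$ remain valid there, with the same proofs. Put
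\[
E_h(k)=\frac1{2\pi}\int_\R\frac{G((1+i\omega)/h,k)}{G(1/h,k)}\Big(\int_0^1e^{i\omega t}dt\Big)d\omega .
\]
By Plancherel's theorem, $E_h(k)=G_h(1/h,k)/G(1/h,k)$ for almost all $k$. Hence
\[
\widehat u_h(1/h,k)=E_h(k)\int\widehat F(A,1/h,k)\,\mu(dA).
\]
By \eqref{eq:Fhat}, the last integral equals its value at $k=0$ times $1+O(h^2)$. That value is asymptotic to $\kappa h^{d+1}$.

Since $\ell_{|k|}$ is even and integrable,
\[
G(\zeta,k)=G(\zeta,0)\,e^{L_k(\zeta)},\qquad L_k(\zeta)=\frac1{2\pi}\int_\R\frac{\ell_{|k|}(\omega')}{\zeta-i\omega'}\,d\omega' .
\]
As $h\to0$, $h^{-1}L_k((1+i\omega)/h)$ is bounded uniformly in $\omega$ and tends to $I_\mu(|k|)/(1+i\omega)$. The ratio $G((1+i\omega)/h,0)/G(1/h,0)$ tends to $(1+i\omega)^{-d-1}$. By \eqref{eq:Gbound}, its modulus is at most $2|1+i\omega|^{-d-1}$ for small $h$. So $E_h(k)$ stays bounded, and dominated convergence gives
\[
\frac{E_h(k)-E_h(0)}h\to I_\mu(|k|)\int_0^1e^{-t}\Big(\frac{t^{d+1}}{(d+1)!}-\frac{t^d}{d!}\Big)dt=-\frac{I_\mu(|k|)}{e\,(d+1)!}.
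\]

\emph{Step 3: conclusion.} Let $R_h(k)=\widehat u_h(1/h,k)-Y_h(k)$, which is the transform of $u_h\one_{C_a^c}$. By Step 2 and \eqref{eq:in}, along any sequence $h\to0$ and for almost all $k,k'$,
\[
h^{-d-2}\big(R_h(k)-R_h(k')\big)\to-\frac{\kappa}{e\,(d+1)!}\big(I_\mu(|k|)-I_\mu(|k'|)\big).
\]
By Lemma \ref{lem:cs}, $I_\mu$ is negative and tends to $0$ at $0$, so it is not almost everywhere constant on $(0,1)$. Fatou's lemma on $\{|k|,|k'|<1\}$ shows that $\liminf h^{-2d-4}\int|R_h|^2dk$ is at least a positive constant that depends only on $\mu$ and $d$. On the other hand, the Cauchy--Schwarz inequality in $t$ and Plancherel's theorem in $x$ give
\[
\int|R_h|^2dk\leq(2\pi)^d\,\tfrac h2\,\|u_h\one_{C_a^c}\|^2 .
\]
The claim follows from \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:half}]
Let $Z_1,Z_n$ be independent Gaussian STOU processes with $\sigma=1$ and rates $1$ and $n$. Then $Z=Z_1+\lambda n^2Z_n$ is an MSTOU process. The covariance of $Z_1$ is $\Gamma(t,x)=\frac12e^{-\max(|t|,|x|)}$. By \eqref{eq:Fhat}, the spectral density $S_n$ of $n^2Z_n$, taken with respect to $(2\pi)^{-2}d\omega\,dk$, satisfies $S_1\leq S_n\uparrow4$.

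Let $D$ be one of the sets $D_0=\{t\geq h\}$ and $D_1=C\cap D_0$. The variance of $Z(h,0)$ explained by the lags in $D$ is
\[
\mathcal V(D)=\sup_\psi\frac{\operatorname{Cov}(Z(h,0),Z_\psi)^2}{\operatorname{Var}(Z_\psi)},\qquad Z_\psi=\int\psi(w)Z((h,0)-w)\,dw,
\]
where $\psi$ ranges over $L^1(D)\cap L^2(D)$. All covariances of $Z$ are nonnegative, so the choice $\psi=\Gamma\one_{D_0}$ gives $\mathcal V(D_0)\geq\|\Gamma\one_{D_0}\|^2/(4+4\lambda^2)$.

For $D_1$, normalize $\operatorname{Var}(Z_\psi)=1$. The contribution of $Z_n$ to the covariance is at most $\lambda n^2\|e^{-nt}\one_{D_1}\|$, which tends to $0$. Let $\chi$ be smooth, bounded with bounded derivatives, and equal to $1$ on $D_1$. The contribution of $Z_1$ is $\langle\psi,\chi\Gamma\rangle$. By the Cauchy--Schwarz inequality, its square is at most
\[
\lambda^{-2}(2\pi)^{-2}\iint|\widehat{\chi\Gamma}|^2/S_n\,d\omega\,dk .
\]
This is finite for $n=1$, because $\Gamma$, $\nabla\Gamma$ and $((\partial_t+1)^2-\partial_x^2)\Gamma$ are in $L^2$. So it decreases to $\|\chi\Gamma\|^2/(4\lambda^2)$. Letting $\chi$ decrease to $\one_{D_1}$, we get
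\[
\limsup_{n\to\infty}\frac{\mathcal V(D_1)}{\mathcal V(D_0)}\leq(1+\lambda^{-2})\frac{\|\Gamma\one_{D_1}\|^2}{\|\Gamma\one_{D_0}\|^2}=(1+\lambda^{-2})\frac{2h+1}{2h+2}.
\]
We have $\operatorname{Var}(m(h,0))=\mathcal V(D_0)$ and $\Delta(h,1,\infty)=\mathcal V(D_0)-\mathcal V(D_1)$. This proves the claim for small $h$, with $\lambda$ and $n$ large. Rescaling time and space gives it for every $h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
The best linear forecast has error $(\sigma^2+\sigma_J^2)\|g-Q_hg\|^2$. By \eqref{eq:mse} and Lemma \ref{lem:wh}(iii), this equals $e(h)$ if and only if $\nu=0$ or $UQ_hg=Q_hF$. The last identity holds for a point mass, where $g=F$. Conversely, it implies that $\widehat{Q_hF}(A,q,k)/\widehat F(A,q,k)$ is $\mu$-almost surely constant in $A$, for almost all $k$ and all rational $q>0$. If $b_h(k)\neq0$, this ratio is asymptotic to $\kappa^{-1}q^db_h(k)e^{-qh}e^{-Ah}$ as $q\to\infty$. So $e^{-Ah}$ is almost surely constant.
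\end{proof}

\subsection{Proofs of Section \ref{sec:raster}}

\begin{proof}[Proof of Corollary \ref{cor:fine}]
By $L^2$-continuity, $\cF\{X_n\}$ increases to $\cC_{h,a,p}$. Bounded Lipschitz functions are dense in $L^2$ of the distribution of $X_n$. Both claims follow from martingale convergence and Theorem \ref{thm:pred}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:raster}]
We rescale so that $h_t=h_s=1$. The speed becomes some $c>0$, and $\mu$ remains Gamma with shape $\alpha$. Up to a constant factor, the spectral density of the raster on $[-\pi,\pi]^{1+d}$ is
\[
S^\sharp(\omega,k)=\sum_{j\in\Z,\ n\in\Z^d}T_{c|k+2\pi n|}(\omega+2\pi j)=T_{c|k|}(\omega)+Y(\omega,k),
\]
where $Y$ collects the terms with $(j,n)\neq0$. The first term is bounded below by a constant $s_0>0$. Since $\int A^{-2\gamma}\mu(dA)<\infty$, we have $T_r(\omega)\leq K_1(|\omega|+r)^{-d-1}(1+||\omega|-r|)^{-2}$. Hence $Y$ is bounded.

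\emph{Step 1: reduction to one coefficient.} Put $c_j(k)=\frac1{2\pi}\int_{-\pi}^\pi\cos(j\omega)\log S^\sharp(\omega,k)\,d\omega$. These functions are bounded, because $T_r(\omega)\leq|\omega^2-r^2|^{-2\gamma}$. The outer factor of $S^\sharp(\cdot,k)$ is $\exp(c_0/2+\sum_{j\geq1}c_jz^j)$ with $z=e^{-i\omega}$. By the Kolmogorov--Szeg\H o formula at each $k$, the optimal error is the average of $e^{c_0(k)}$ over $k$.

For a Gaussian field it suffices to consider finite linear forecasts. An admissible one has error filter $1-\sum_{j\geq1}P_j(k)z^j$, where $P_1$ is a trigonometric polynomial with frequencies $|x|\leq R$. Multiply this filter by the outer factor and keep the first two Taylor coefficients. The error is then at least the average of $e^{c_0}(1+|c_1-P_1|^2)$. So the excess error is at least
\begin{equation}\label{eq:tail}
s_0\sum_{|x|>R}\check c_1(x)^2,
\end{equation}
where $\check c_1(x)$, $x\in\Z^d$, are the Fourier coefficients of $c_1$.

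\emph{Step 2: aliasing is negligible.} We claim that $\int_{-\pi}^\pi|Y(\omega,k)-Y(\omega,0)|\,d\omega=o(|k|)$. Splitting the integral according to whether $|u-2r|\geq r$ gives
\[
\int_\R|\rho_A'(u)|\,\rho_A(u-2r)\,du\leq3A^{-2\gamma}r^{-2\gamma}.
\]
By dominated convergence, $r\mapsto T_r\in L^1(\R)$ is therefore differentiable on $(0,\infty)$, with derivative of norm $O(r^{-d-1})$. For $n\neq0$, the first order terms of $|k+2\pi n|$ and $|k-2\pi n|$ at $k=0$ cancel. Hence
\[
\big\|T_{c|k+2\pi n|}+T_{c|k-2\pi n|}-2T_{2\pi c|n|}\big\|_{L^1(\R)}
\]
is $o(|k|)$, and it is bounded by a constant times $|k||n|^{-d-1}$. Its sum over $n\neq0$ is thus $o(|k|)$. The terms with $n=0$ and $j\neq0$ contribute $O(|k|^2)$ by Lemma \ref{lem:cs}. This proves the claim.

\emph{Step 3: $c_1$ has a cusp at the origin.} Let $r=c|k|$. By Step 2, the lower bound $s_0$ and the substitution $\omega=ru$,
\[
c_1(k)-c_1(0)=\frac r{2\pi}\int_{-\pi/r}^{\pi/r}\cos(ru)\log\frac{T_r(ru)+Y(ru,0)}{T_0(ru)+Y(ru,0)}\,du+o(r).
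\]
The logarithm has modulus at most $|\ell_r(ru)|\leq D(u)$. Let $T^\infty$ denote the function $T$ for the measure $\mu_\infty(dA)=A^{\alpha-1}dA$, which is admissible since $\alpha<4\gamma$. The density of $\mu$ is $l_0A^{\alpha-1}e^{-bA}$ for some $l_0,b>0$. Substituting $A=rA'$ shows that, for $u\neq0$,
\[
r^{4\gamma-\alpha}T_r(ru)\to l_0T_1^\infty(u),\qquad r^{4\gamma-\alpha}T_0(ru)\to l_0T_0^\infty(u).
\]
As $r^{4\gamma-\alpha}Y\to0$, dominated convergence and Lemma \ref{lem:cs} give
\[
c_1(k)=c_1(0)-K_2|k|+o(|k|),\qquad K_2=-c\,I_{\mu_\infty}(1)>0 .
\]

\emph{Step 4: the tail of the coefficients.} Extend $c_1$ periodically. Then $|c_1(k)-c_1(0)|\leq K_3|k|$ on $\R^d$. Let $\chi\geq0$ be smooth, even and nonzero, with compact support in $\{|x|>1\}$ and Fourier transform $\widehat\chi$. By Poisson summation and $\chi(0)=0$, as $R\to\infty$,
\[
R\sum_x\check c_1(x)\chi(x/R)=\frac1{(2\pi)^d}\int_{\R^d}R\big(c_1(k/R)-c_1(0)\big)\widehat\chi(k)\,dk\to-\frac{K_2}{(2\pi)^d}\int_{\R^d}|k|\,\widehat\chi(k)\,dk .
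\]
By the singular integral formula for the square root of the negative Laplacian, the limit is a positive multiple of $\int\chi(x)|x|^{-d-1}dx$. Since $\sum_x\chi(x/R)^2=O(R^d)$, the Cauchy--Schwarz inequality bounds \eqref{eq:tail} below by a positive multiple of $R^{-d-2}$ for large $R$. As \eqref{eq:tail} is nonincreasing in $R$, the bound $K(1+R)^{-d-2}$ holds for all $R\geq0$.

Linear forecasts depend only on the covariance, which gives the last statement of the theorem.
\end{proof}

\end{document}
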